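\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator*{\essinf}{ess\,inf}
\def\N{\mathbb{N}}
\def\NN{\mathcal{N}}
\def\h{\mathbf{I}}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\ball{\mathbb{B}}
\def\PP{\mathcal{P}_1}
\def\LL{\mathcal{L}}
\def\RR{\overline{\mathbb{R}}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Necessary and Sufficient Conditions for Epi-Convergence of\\ Expectation Functions via Randomized Recovery Sequences}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}. We characterize the sequences of integrands whose expectation functions epi-converge along every sequence of probabilities that tends to a given limit, weakly or in a Wasserstein distance, and possibly at a prescribed rate. The decision space is any metric space and the sample space is a separable metric space. The integrands are extended real-valued and need only be measurable in the sample and satisfy a lower growth bound. The main idea is to randomize the recovery sequence. This weakens the sufficient conditions of Feinberg, Kasyanov, and Royset, and the weakened conditions are necessary in standard settings, including random lower semicontinuous integrands on $\R^n$. We obtain exact criteria for mollifier smoothing and for probability functions, and we treat sieved likelihoods with discontinuous densities.

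\section{Introduction}

An approximation of a minimization problem is usually justified by showing that the approximating objective functions epi-converge, because cluster points of their minimizers then solve the original problem \cite{Attouch,VaAn}. In stochastic optimization and statistics the objective is an expectation, and often the probability and the integrand are approximated at the same time. This paper determines which sequences of integrands lead to epi-convergence regardless of how the probability is approximated.

Sufficient conditions for epi-convergence under weakly convergent probabilities go back to \cite{DW} in finite dimensions and to \cite{LW} in Banach spaces. Stability with discontinuous objectives, under changes in both the objective and the distribution, is studied in \cite{AW}. The result closest to ours is due to Feinberg, Kasyanov, and Royset \cite[Theorem~3.7]{FKR}. It covers varying integrands on general metric spaces and is applied to stochastic dynamic programs in \cite{KR}. Its hypotheses are only sufficient. In particular, they force the limiting integrand, at each decision of finite cost, to coincide almost surely with an almost surely continuous function of the sample. More recently, Tian and Royset \cite{TR} restore stability for discontinuous integrands by designing relaxations and approximating integrands that counteract the error in the distribution, and Le \cite{Le} proves one-sided graphical stability of set-valued integrals under weak convergence. We are not aware of earlier necessary and sufficient conditions for epi-convergence in this setting.

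We weaken the hypotheses of \cite[Theorem~3.7]{FKR} to the point where they become necessary. That theorem asks for one sequence of decisions that performs well against all small displacements of the sample. We ask this only of a {\em randomized} decision in a small ball. Averaging then produces an ordinary recovery sequence, which may depend on the approximating probabilities, and a minimax argument gives the converse. Necessity always refers to epi-convergence along {\em all} sequences of probabilities with the given limit. This is the property that \cite[Theorem~3.7]{FKR} delivers for uniformly bounded integrands, since its hypotheses then do not involve the sequence. A single sequence, such as a constant one, need not reveal anything about regularity in the sample.

Quantifying over all weakly convergent sequences in order to obtain exact conditions is the approach of Tops{\o}e \cite{Topsoe} to the mapping theorem, where there is no decision variable. Randomization is known to help against an adversarial choice of distribution \cite{DKW,Meunier}, and our use of Lipschitz functions is a form of the duality behind Wasserstein distributionally robust optimization \cite{BM,GK}. The contribution here is the characterization of epi-convergence that these tools make possible.

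Throughout, $(\X,d_\X)$ and $(\Xi,d_\Xi)$ are metric spaces, probabilities are Borel, and $\RR:=[-\infty,+\infty]$. For a Borel function $h:\Xi\to\RR$ with positive and negative parts $h_+$ and $h_-$, we set $\E^P[h]:=\E^P[h_+]-\E^P[h_-]$, with the value $+\infty$ whenever $\E^P[h_+]=+\infty$. The same rule applies to all integrals. As in \cite{FKR}, an {\em integrand} is a function $f:\Xi\times\X\to\RR$ whose sections $f(\cdot,x)$ are Borel, and its {\em expectation function} is
\[
E^P[f](x):=\E^P\big[f(\xi,x)\big],\qquad x\in\X.
\]
The symbols $f$ and $f^\nu$, $\nu\in\N$, always denote integrands.

Section~2 collects the tools. Section~3 contains the theorems and examples that delimit them. Section~4 gives three applications, and the appendix proves one lemma.

\section{Preliminaries}

Let $\NN$ be the collection of infinite subsets of $\N$, let $\ball(x,\eps)$ be a closed ball, and let $\h\{\cdot\}$ be the $0$--$1$ indicator of a statement. For $N\in\NN$ and functions $h^\nu$ on a space with metric $d$, we write
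\[
\liminf_{\nu\in N,\,\zeta\to\xi}h^\nu(\zeta):=\sup_{k\in\N}\,\inf\big\{h^\nu(\zeta):\nu\in N,\ \nu\ge k,\ d(\zeta,\xi)<1/k\big\}
\]
and define the upper limit symmetrically. As functions of $\xi$, these limits are lower semicontinuous (lsc) and upper semicontinuous (usc), respectively. The point $\zeta=\xi$ is never excluded from a limit.

Functions $h^\nu:\X\to\RR$ {\em epi-converge} to $h$ if, at each $x\in\X$,
\begin{align}
\liminf_{\nu\in\N,\,y\to x}h^\nu(y)&\ge h(x),\label{E1}\\
\limsup_{\nu\to+\infty}\ \inf_{y\in\ball(x,\eps)}h^\nu(y)&\le h(x)\quad\text{for all }\eps>0.\label{E2}
\end{align}
We call these the {\em liminf-condition} and the {\em limsup-condition}. The first says that $\liminf h^\nu(x^\nu)\ge h(x)$ for all $x^\nu\to x$. The second needs to be checked only for small $\eps$, and it says that $\limsup h^\nu(x^\nu)\le h(x)$ for some $x^\nu\to x$, called a {\em recovery sequence}.

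Given probabilities $P^\nu$ on $\Xi$, Borel functions $\{h^\nu,\nu\in N\}$ are {\em asymptotically uniformly integrable (a.u.i.) from above} if
\[
\lim_{K\to+\infty}\limsup_{\nu\in N}\E^{P^\nu}\big[h^\nu\,\h\{h^\nu\ge K\}\big]=0.
\]
They are {\em a.u.i.\ from below} if their negatives are a.u.i.\ from above. We rely on the following two known results.

\begin{proposition}\label{p:fatou}{\rm(Fatou's lemma; \cite[Theorem~2.4]{FKL}, \cite[Theorem~3.4, Corollary~3.6]{FKR})}
Let $P^\nu$ converge weakly to $P$. If $\{h^\nu,\nu\in N\}$ are a.u.i.\ from below, then
\[
\liminf_{\nu\in N}\E^{P^\nu}[h^\nu]\ge\E^P\Big[\liminf_{\nu\in N,\,\zeta\to\xi}h^\nu(\zeta)\Big].
\]
If they are a.u.i.\ from above, then the reverse inequality holds with upper limits on both sides.
\end{proposition}

\begin{proposition}\label{p:fan}{\rm(minimax theorem; \cite[Theorem~2]{Fan})}
Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $D$ be a nonempty convex set. If $L:C\times D\to\R$ is concave and usc in its first argument and convex in its second, then $\max_C\inf_D L=\inf_D\max_C L$.
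\end{proposition}

A {\em randomized decision} on $B\subset\X$ for an integrand $\varphi$ is a probability $\mu$ on $B$ such that $\varphi$ is $\B(\Xi)\otimes\B(B_0)$-measurable on $\Xi\times B_0$ for some Borel set $B_0\subset B$ with $\mu(B_0)=1$. Every finitely supported probability on $B$ qualifies. We write
\[
\varphi(\xi,\mu):=\int\varphi(\xi,y)\,\mu(dy).
\]
If $\sup_{y\in B}\E^Q[\varphi_-(\xi,y)]<+\infty$, then the Fubini--Tonelli theorem gives
\begin{equation}\label{avg}
\inf_{y\in B}E^Q[\varphi](y)\le\E^Q\big[\varphi(\xi,\mu)\big].
\end{equation}

For the rest of this section, let $\Xi$ be separable. Fix $\xi_0\in\Xi$, put $\psi:=1+d_\Xi(\cdot,\xi_0)$, and let $\PP$ be the set of probabilities $Q$ with $\E^Q[\psi]<+\infty$. The Wasserstein distance on $\PP$ is
\[
W(Q,P):=\sup\big\{\E^Q[g]-\E^P[g]: g:\Xi\to\R\text{ is $1$-Lipschitz}\big\}.
\]
One has $W(P^\nu,P)\to0$ if and only if $P^\nu\to P$ weakly and $\E^{P^\nu}[\psi]\to\E^P[\psi]$. The last requirement can be replaced by $\psi$ being a.u.i.\ from above. These facts follow from \cite[Remark~6.5, Definition~6.8, Theorem~6.9]{Villani}, applied in the completion of $\Xi$.

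Other modes of convergence are obtained by changing the metric on $\Xi$. Under $\min\{1,d_\Xi\}$, the function $\psi$ is bounded, $\PP$ contains all probabilities, and $W$ metrizes {\em weak convergence}. For a continuous $w:\Xi\to[0,+\infty)$, the metric $\min\{1,d_\Xi(\xi,\zeta)\}+|w(\xi)-w(\zeta)|$ yields weak convergence together with convergence of the expectations of $w$. This includes Wasserstein convergence of every finite order. Both changes preserve the topology of $\Xi$ and its completeness.

For $P\in\PP$, $\lambda>0$, and $\alpha\in\R$, let
\[
\LL_P(\lambda,\alpha):=\big\{g:\Xi\to\R:\ g\text{ is $\lambda$-Lipschitz},\ \E^P[g]=\alpha\big\}.
\]
Its members satisfy $|g(\xi)-\alpha|\le\lambda\int d_\Xi(\xi,\zeta)P(d\zeta)$, and therefore
\begin{equation}\label{growth}
|g|\le\big(|\alpha|+\lambda+\lambda\E^P[\psi]\big)\psi.
\end{equation}
We equip this convex set with the topology of pointwise convergence. The topology is metrizable because it is determined by the values on a countable dense set. A diagonal argument, \eqref{growth}, and dominated convergence show that $\LL_P(\lambda,\alpha)$ is compact and that $g\mapsto\E^Q[g]$ is continuous on it for each $Q\in\PP$.

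We use Pasch--Hausdorff envelopes in the sample variable, $h_\lambda(\xi):=\inf_{\zeta}\{h(\zeta)+\lambda d_\Xi(\xi,\zeta)\}$. If $h\ge-c\psi$, $h\not\equiv+\infty$, and $\lambda\ge c>0$, then $h_\lambda$ is the largest $\lambda$-Lipschitz minorant of $h$. If $h$ is also lsc, then $h_\lambda\uparrow h$ as $\lambda\to+\infty$.

\section{Main Results}

Theorem~\ref{t:suff} extends \cite[Theorem~3.7]{FKR} in the same setting, with a given sequence of probabilities. Theorem~\ref{t:char} gives necessary and sufficient conditions on an arbitrary decision space. From it we derive Theorem~\ref{t:conv}, which is a converse of Theorem~\ref{t:suff}, and Theorem~\ref{t:all}, which is a pointwise criterion for epi-convergence at all limiting probabilities.

\begin{theorem}\label{t:suff}{\rm(epi-convergence via randomized recovery)}
Let $P^\nu$ converge weakly to $P$. Suppose that, for each $x\in\X$,
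\begin{equation}\label{ui}
\lim_{K\to+\infty}\ \liminf_{\nu\in\N,\,y\to x}\E^{P^\nu}\big[f^\nu(\xi,y)\,\h\{f^\nu(\xi,y)\le-K\}\big]=0
\end{equation}
and the following hold:
\begin{itemize}
\item[{\rm(A)}] for each $N\in\NN$ and each $x^\nu\to x$, there is an infinite $N'\subset N$ such that
\[
\E^P\Big[\liminf_{\nu\in N',\,\zeta\to\xi}f^\nu(\zeta,x^\nu)\Big]\ge E^P[f](x);
\]
\item[{\rm(B)}] for each $N\in\NN$, $\eps>0$, and real $\alpha>E^P[f](x)$, there are an infinite $N'\subset N$ and randomized decisions $\mu^\nu$ on $\ball(x,\eps)$ such that $\{f^\nu(\cdot,\mu^\nu),\nu\in N'\}$ are a.u.i.\ from above and
\begin{equation}\label{B}
\E^P\Big[\limsup_{\nu\in N',\,\zeta\to\xi}f^\nu(\zeta,\mu^\nu)\Big]\le\alpha.
\end{equation}
\end{itemize}
Then $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$.
\end{theorem}

\begin{proof}
Let $x^\nu\to x$, and choose $N$ along which $E^{P^\nu}[f^\nu](x^\nu)$ tends to its lower limit. By \eqref{ui}, the functions $f^\nu(\cdot,x^\nu)$ are a.u.i.\ from below. Proposition~\ref{p:fatou}, applied along the set $N'$ from (A), shows that this lower limit is at least $E^P[f](x)$.

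Again by \eqref{ui}, there are $K,\eps_0>0$ such that $\E^{P^\nu}[f^\nu_-(\xi,y)]\le K+1$ for all $y\in\ball(x,\eps_0)$ and all large $\nu$. Fix $\eps\in(0,\eps_0]$, put $m^\nu:=\inf_{y\in\ball(x,\eps)}E^{P^\nu}[f^\nu](y)$, and choose $N$ along which $m^\nu$ tends to its upper limit. For any real $\alpha>E^P[f](x)$, take $N'$ and $\mu^\nu$ from (B). By \eqref{avg} and Proposition~\ref{p:fatou},
\[
\limsup_{\nu\to+\infty}m^\nu=\lim_{\nu\in N'}m^\nu\le\limsup_{\nu\in N'}\E^{P^\nu}\big[f^\nu(\xi,\mu^\nu)\big]\le\alpha.
\]
This proves the limsup-condition.
\end{proof}

For comparison, \cite[Theorem~3.7]{FKR} assumes \eqref{ui} and, for $P$-a.e.\ $\xi$,
\begin{equation}\label{ptlow}
\liminf_{\nu\in\N,\,(\zeta,y)\to(\xi,x)}f^\nu(\zeta,y)\ge f(\xi,x).
\end{equation}
When $E^P[f](x)<+\infty$, it also requires points $x^\nu\to x$ such that $f^\nu(\cdot,x^\nu)$ are a.u.i.\ from above and, for $P$-a.e.\ $\xi$,
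\begin{equation}\label{ptup}
\limsup_{\nu\in\N,\,\zeta\to\xi}f^\nu(\zeta,x^\nu)\le f(\xi,x).
\end{equation}
These hypotheses imply (A), and they imply (B) with the Dirac measures $\mu^\nu=\delta_{x^\nu}$. They also make the lower and upper limits of $f^\nu(\zeta,x^\nu)$ equal to $f(\xi,x)$ almost surely. The lower limit is continuous wherever it equals the upper one, which explains the continuity restriction mentioned in the introduction.

We do not use the other epi-convergence result of \cite{FKR}, Theorem~3.2 there. As stated in the arXiv version, it needs a further hypothesis on its dense set $\X^0$: the data $\X=\R$, $f^\nu\equiv1$, $f(\xi,x)=\h\{x\ne0\}$, and $\X^0=\mathbb{Q}\setminus\{0\}$ satisfy its assumptions but not its conclusion.

\begin{example}\label{ex:rand}(randomization is needed)
Let $\X=\R$, $\Xi=\R^2$, $P=\delta_0$, and
\[
f^\nu(\xi,x)=f(\xi,x)=\h\big\{|\xi_2-x\xi_1|<\xi_1^2\big\}.
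\]
This integrand is bounded, lsc, and semialgebraic. Since $E^P[f]\equiv0$, both \eqref{ui} and (A) hold. The set $\{y:f(\zeta,y)=1\}$ has length $2|\zeta_1|$, so the uniform distribution $\mu$ on $\ball(x,\eps)$ satisfies $f(\zeta,\mu)\le|\zeta_1|/\eps$. Thus (B) holds, and we have epi-convergence whenever $P^\nu\to P$ weakly.

Suppose instead that each $\mu^\nu$ is supported by at most $k$ points of $\ball(x,\eps)$. One of these points, say $y^\nu$, has mass at least $1/k$. Then $\zeta^\nu:=(1,y^\nu)/\nu\to0$ and $f(\zeta^\nu,\mu^\nu)\ge1/k$. Hence \eqref{ptup} fails at every $x$, and (B) cannot be met for all $\alpha$ with a fixed number of points.
\end{example}

We now turn to necessity. For the remainder of the section, $\Xi$ is separable, and we use the following lower growth bound:
\begin{itemize}
\item[(M)] for each $x\in\X$ there is $c>0$ such that $f^\nu(\cdot,y)\ge-c\psi$ for all $\nu\ge c$ and $y\in\ball(x,1/c)$.
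\end{itemize}
For any $P\in\PP$, condition (M) is equivalent to requiring \eqref{ui}, at each $x$, of all sequences with $W(P^\nu,P)\to0$. It implies \eqref{ui} because $\psi$ is a.u.i.\ from above. If it fails at $x$, then there are $\nu_1<\nu_2<\cdots$, $y_k\to x$, and $\zeta_k$ with $f^{\nu_k}(\zeta_k,y_k)\le-k\psi(\zeta_k)$. Put $t_k:=1/(k\psi(\zeta_k))$ and $P^{\nu_k}:=(1-t_k)P+t_k\delta_{\zeta_k}$, and let $P^\nu:=P$ for the other indices. Then $W(P^{\nu_k},P)\le(1+\E^P[\psi])/k$, while the expectation in \eqref{ui} at $(\nu_k,y_k)$ is at most $-1$ for $k\ge K$.

We say that a Lipschitz function $g:\Xi\to\R$ is {\em attainable} by an integrand $\varphi$ on $B\subset\X$ if
\[
\inf_\mu\ \E^Q\big[\big(\varphi(\xi,\mu)-g(\xi)\big)_+\big]=0\quad\text{for each }Q\in\PP,
\]
where $\mu$ ranges over the finitely supported probabilities on $B$. In words, convex combinations of the sections $\varphi(\cdot,y)$, $y\in B$, stay below $g$ up to an arbitrarily small error in mean.

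\begin{theorem}\label{t:char}{\rm(characterization of epi-convergence)}
Let $\Xi$ be separable, $P\in\PP$, and $\theta^\nu\in[1,+\infty)$, and suppose that {\rm(M)} holds. Call a sequence $\{P^\nu\}\subset\PP$ admissible if $\theta^\nu W(P^\nu,P)\to0$. For each $x\in\X$, consider the conditions:
\begin{itemize}
\item[{\rm(L)}] for each real $\alpha<E^P[f](x)$ there is $\kappa>0$ such that, for all $\nu\ge\kappa$ and $y\in\ball(x,1/\kappa)$, some member of $\LL_P(\kappa\theta^\nu,\alpha)$ is a minorant of $f^\nu(\cdot,y)$;
\item[{\rm(U)}] for each real $\alpha>E^P[f](x)$ and $\eps>0$ there is $\kappa>0$ such that, for all $\nu\ge\kappa$, some member of $\LL_P(\kappa\theta^\nu,\alpha)$ is attainable by $f^\nu$ on $\ball(x,\eps)$.
\end{itemize}
The functions $E^{P^\nu}[f^\nu]$ and $E^P[f]$ satisfy the liminf-condition at $x$ for all admissible sequences if and only if {\rm(L)} holds. They satisfy the limsup-condition at $x$ for all admissible sequences if and only if {\rm(U)} holds.

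Consequently, $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$ for all admissible sequences if and only if {\rm(L)} and {\rm(U)} hold at each $x\in\X$.
\end{theorem}

With $\theta^\nu\equiv1$, every sequence converging to $P$ in $W$ is admissible. Growing $\theta^\nu$ accommodate integrands that are tuned to the accuracy of the probabilities, in the spirit of \cite{TR}. The equivalence for (L) is an exact counterpart of the parametric Fatou's lemma \cite[Theorem~3.3]{FKR}.

The proof rests on two lemmas. The first is a sandwich theorem on $\PP$.

\begin{lemma}\label{l:sand}
Let $P\in\PP$, $\lambda>0$, and $\alpha\in\R$.
\begin{itemize}
\item[{\rm(a)}] If $\Phi:\PP\to[-\infty,+\infty)$ is concave and $\Phi(Q)\le\alpha+\lambda W(Q,P)$ for all $Q\in\PP$, then there is $g\in\LL_P(\lambda,\alpha)$ such that $\Phi(Q)\le\E^Q[g]$ for all $Q\in\PP$.
\item[{\rm(b)}] If $h$ is Borel, $h\ge-c\psi$ for some $c>0$, and $\E^Q[h]\ge\alpha-\lambda W(Q,P)$ for all $Q\in\PP$, then $h$ has a minorant in $\LL_P(\lambda,\alpha)$.
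\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $D:=\{Q:\Phi(Q)>-\infty\}$ is convex. If it is empty, take $g\equiv\alpha$. Otherwise apply Proposition~\ref{p:fan} to $L(g,Q):=\E^Q[g]-\Phi(Q)$ on $\LL_P(\lambda,\alpha)\times D$. By the definition of $W$,
\[
\max_g L(g,Q)=\alpha+\lambda W(Q,P)-\Phi(Q)\ge0\quad\text{for all }Q\in D.
\]
Hence a single $g$ satisfies $L(g,Q)\ge0$ for all $Q\in D$.

(b) Part (a), applied to $\Phi(Q):=-\E^Q[h]$ and $-\alpha$, gives $g\in\LL_P(\lambda,-\alpha)$ with $\E^Q[-g]\le\E^Q[h]$ for all $Q\in\PP$. Dirac measures show that $-g\le h$.
\end{proof}

Part (b) contains a duality formula known from distributionally robust optimization \cite{BM,GK}. If $h$ is Borel, $h\ge-c\psi$, $h\not\equiv+\infty$, and $\lambda\ge c$, then
\begin{equation}\label{dual}
\inf_{Q\in\PP}\big\{\E^Q[h]+\lambda W(Q,P)\big\}=\E^P[h_\lambda].
\end{equation}
Indeed, the infimum $\beta$ is at least $\E^P[h_\lambda]$ because $h_\lambda$ is a $\lambda$-Lipschitz minorant of $h$, and a Dirac measure shows that $\beta<+\infty$. By (b), $h$ has a minorant in $\LL_P(\lambda,\beta)$. This minorant lies below $h_\lambda$, so $\beta\le\E^P[h_\lambda]$.

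The second lemma uses the familiar device of a separation followed by a change of measure.

\begin{lemma}\label{l:att}
Let $B\subset\X$ be nonempty, and let $\varphi$ be an integrand with $\varphi(\cdot,y)\ge-c\psi$ for all $y\in B$. A Lipschitz function $g$ is attainable by $\varphi$ on $B$ if and only if
\begin{equation}\label{att}
\inf_{y\in B}E^Q[\varphi](y)\le\E^Q[g]\quad\text{for all }Q\in\PP.
\end{equation}
\end{lemma}

\begin{proof}
Attainability implies \eqref{att} by \eqref{avg}. Conversely, assume \eqref{att} and fix $Q\in\PP$. Put $u_y:=\varphi(\cdot,y)-g$, and choose $c'>0$ with $u_y\ge-c'\psi$ for all $y\in B$. The set $Y:=\{y\in B:u_y\in L^1(Q)\}$ is nonempty by \eqref{att}. Let $D$ be the convex hull of $\{u_y:y\in Y\}$ in $L^1(Q)$. It suffices to show that $\eta:=\inf_{u\in D}\E^Q[u_+]$ is zero.

The set $C:=\{w\in L^\infty(Q):0\le w\le1\}$ is weak$^*$ compact, and $\E^Q[u_+]=\max_{w\in C}\E^Q[wu]$. Proposition~\ref{p:fan} gives a Borel function $w:\Xi\to[0,1]$ with $\E^Q[wu_y]\ge\eta$ for all $y\in Y$. For $t>0$, it follows that
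\[
\E^Q\big[(w+t)u_y\big]\ge\eta-tc'\,\E^Q[\psi]\quad\text{for all }y\in B,
\]
since the left-hand side is $+\infty$ when $y\notin Y$. The probability whose $Q$-density is proportional to $w+t$ belongs to $\PP$. Applying \eqref{att} to it shows that the infimum of the left-hand side over $B$ is nonpositive. Thus $\eta\le tc'\E^Q[\psi]$, and we let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:char}]
Fix $x$, take $c$ from (M), and put $m:=c\,\E^P[\psi]$. In (U), as in the limsup-condition, it suffices to consider $\eps\le1/c$. For such $\eps$, define
\begin{equation}\label{Phi}
\Phi^\nu(Q):=\inf_{y\in\ball(x,\eps)}E^Q[f^\nu](y),\qquad Q\in\PP.
\end{equation}

{\em Sufficiency.} Condition (L) gives $E^{P^\nu}[f^\nu](y)\ge\alpha-\kappa\theta^\nu W(P^\nu,P)$ for $\nu\ge\kappa$ and $y\in\ball(x,1/\kappa)$. Condition (U) and Lemma~\ref{l:att} give $\Phi^\nu(P^\nu)\le\alpha+\kappa\theta^\nu W(P^\nu,P)$ for large $\nu$. In each case, let $\nu\to+\infty$ and then let $\alpha$ tend to $E^P[f](x)$.

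{\em Necessity of {\rm(L)}.} Fix a real $\alpha<E^P[f](x)$. There is $\delta\in(0,1/c]$ such that
\[
E^Q[f^\nu](y)\ge\alpha\quad\text{whenever }\nu\ge1/\delta,\ \ y\in\ball(x,\delta),\ \ \theta^\nu W(Q,P)\le\delta.
\]
Otherwise we could find $\nu_1<\nu_2<\cdots$, $y_k\to x$, and $Q_k$ with $\theta^{\nu_k}W(Q_k,P)\to0$ and $E^{Q_k}[f^{\nu_k}](y_k)<\alpha$. The sequence with $P^{\nu_k}:=Q_k$, and $P^\nu:=P$ for the other indices, would be admissible and violate the liminf-condition. Set
\begin{equation}\label{kappa}
\kappa:=c+(1+|\alpha|+m)/\delta,
\end{equation}
and let $\nu\ge\kappa$ and $y\in\ball(x,1/\kappa)$. If $r:=\theta^\nu W(Q,P)>\delta$, then
\[
E^Q[f^\nu](y)\ge-c\,\E^Q[\psi]\ge-m-cr\ge\alpha-\kappa r,
\]
because $\psi$ is $1$-Lipschitz and $\theta^\nu\ge1$. Thus $E^Q[f^\nu](y)\ge\alpha-\kappa\theta^\nu W(Q,P)$ for every $Q\in\PP$, and Lemma~\ref{l:sand}(b) gives (L).

{\em Necessity of {\rm(U)}.} Fix a real $\alpha>E^P[f](x)$ and $\eps\in(0,1/c]$. There is $\delta\in(0,1/c]$ such that
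\[
\Phi^\nu(Q)\le\alpha\quad\text{whenever }\nu\ge1/\delta,\ \ \theta^\nu W(Q,P)\le\delta,
\]
since otherwise the preceding construction would give an admissible sequence violating the limsup-condition. Define $\kappa$ by \eqref{kappa}, and let $\nu\ge\kappa$. The function $\Phi^\nu$ is concave, being an infimum of affine functions, and $-m\le\Phi^\nu(P)\le\alpha$. Suppose that $r:=\theta^\nu W(Q,P)>\delta$, and put $t:=\delta/r$. Since $W((1-t)P+tQ,P)=tW(Q,P)$,
\[
\alpha\ge\Phi^\nu\big((1-t)P+tQ\big)\ge-(1-t)m+t\,\Phi^\nu(Q).
\]
Hence $\Phi^\nu(Q)\le-m+(\alpha+m)r/\delta\le\alpha+\kappa r$. It follows that $\Phi^\nu(Q)\le\alpha+\kappa\theta^\nu W(Q,P)$ for every $Q\in\PP$. Lemma~\ref{l:sand}(a) gives $g\in\LL_P(\kappa\theta^\nu,\alpha)$ with $\Phi^\nu(Q)\le\E^Q[g]$ for all $Q\in\PP$. By Lemma~\ref{l:att}, $g$ is attainable by $f^\nu$ on $\ball(x,\eps)$.
\end{proof}

Attainable functions can be realized by actual randomized decisions in each of the following settings.
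\begin{itemize}
\item[(R1)] $\X$ is locally compact, and each $f^\nu$ is $\B(\Xi)\otimes\B(\X)$-measurable and lsc in its second argument.
\item[(R2)] $\X$ is a closed convex subset of a reflexive Banach space, and each $f^\nu$ is convex and lsc in its second argument.
\item[(R3)] $\Xi$ is locally compact, and the constant $c$ in (M) can be chosen so that each section $f^\nu(\cdot,y)$ appearing there is either identically $+\infty$, or usc and bounded above by $c\psi$.
\end{itemize}
Setting (R1) covers random lsc integrands on $\R^n$. Setting (R3) allows nonconvex problems with varying constraint sets in infinite dimensions.

\begin{theorem}\label{t:conv}{\rm(necessity of randomized recovery)}
Let $\Xi$ be separable and $P\in\PP$. Suppose that {\rm(M)} and one of {\rm(R1)--(R3)} hold. Then the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$ for every $\{P^\nu\}\subset\PP$ with $W(P^\nu,P)\to0$;
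\item[{\rm(b)}] conditions {\rm(A)} and {\rm(B)} of Theorem~\ref{t:suff} hold at each $x\in\X$, with the a.u.i.\ requirement in {\rm(B)} replaced by the existence of a constant $M$ such that $f^\nu(\cdot,\mu^\nu)\le M\psi$ for all $\nu\in N'$.
\end{itemize}
The $\mu^\nu$ can be taken to be Dirac measures under {\rm(R2)} and finitely supported under {\rm(R3)}.
\end{theorem}

For uniformly bounded integrands, all integrability and growth requirements are automatic. After passing to a bounded metric on $\Xi$, the theorem then says that, in settings (R1)--(R3), conditions (A) and (B) are necessary and sufficient for epi-convergence along all sequences converging weakly to $P$. The proof uses the next lemma, which is established in the appendix.

\begin{lemma}\label{l:real}
Let $\Xi$ be separable, and suppose that {\rm(M)} and one of {\rm(R1)--(R3)} hold. For each $x\in\X$ and all sufficiently small $\eps>0$, the following is true. Let $\{g^\nu,\nu\in N\}$ have a common Lipschitz constant and converge pointwise to $g:\Xi\to\R$, and let $g^\nu$ be attainable by $f^\nu$ on $\ball(x,\eps)$. Then there are a constant $M$ and, for all large $\nu\in N$, randomized decisions $\mu^\nu$ on $\ball(x,\eps)$ such that
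\[
f^\nu(\cdot,\mu^\nu)\le M\psi\qquad\text{and}\qquad\limsup_{\nu\in N,\,\zeta\to\xi}f^\nu(\zeta,\mu^\nu)\le g(\xi)\quad\text{for all }\xi\in\Xi.
\]
They can be taken to be Dirac measures under {\rm(R2)} and finitely supported under {\rm(R3)}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
If $W(P^\nu,P)\to0$, then $\psi$ is a.u.i.\ from above. Thus (b) and (M) give all the hypotheses of Theorem~\ref{t:suff}, and (a) follows.

Assume (a) and fix $x$. By Theorem~\ref{t:char}, (L) and (U) hold with $\theta^\nu\equiv1$. To prove (A), let $N\in\NN$ and $x^\nu\to x$. We may assume that $E^P[f](x)>-\infty$. Choose real numbers $\alpha_j$ that increase strictly to $E^P[f](x)$. For each $j$, condition (L) gives $\kappa_j$ and, for large $\nu$, minorants $g_j^\nu\in\LL_P(\kappa_j,\alpha_j)$ of $f^\nu(\cdot,x^\nu)$. By compactness and a diagonal argument, there is an infinite $N'\subset N$ along which $g_j^\nu\to g_j\in\LL_P(\kappa_j,\alpha_j)$ pointwise for every $j$. Since the $g^\nu_j$ are all $\kappa_j$-Lipschitz,
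\[
\liminf_{\nu\in N',\,\zeta\to\xi}f^\nu(\zeta,x^\nu)\ge g_j(\xi)\quad\text{for all }\xi\text{ and }j.
\]
The $P$-expectation of the left-hand side is therefore at least $\alpha_j$ for all $j$, which proves (A).

To prove (B), fix $N$, a real $\alpha>E^P[f](x)$, and $\eps>0$, which we may assume to be small. Condition (U) gives attainable functions $g^\nu\in\LL_P(\kappa,\alpha)$ for large $\nu$. Along an infinite subset of $N$, they converge pointwise to some $g$ with $\E^P[g]=\alpha$. Lemma~\ref{l:real} supplies the required $\mu^\nu$ after finitely many indices are discarded.
\end{proof}

The next example shows that (R1)--(R3) cannot simply be omitted, even for bounded continuous $f^\nu$ on complete separable spaces. This is why Theorem~\ref{t:char} is stated in terms of attainability.

\begin{example}(failure without compactness)
Let $\{e_k\}$ be the standard basis of $\ell^2$, and let $\X=\Xi=\{0\}\cup\{e_k/n:k,n\in\N\}$. This set is closed and bounded, and its nonzero points are isolated. Put $f(\xi,x):=\h\{x\ne0\}$ and
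\[
f^\nu(\xi,y):=\begin{cases}0&\text{if, for some }j,\ y=e_j/\nu\text{ and }\xi\notin\{e_k/\nu:k>j\},\\1&\text{otherwise.}\end{cases}
\]
Each $f^\nu$ is continuous. If $x\ne0$, then $f^\nu(\cdot,x)\equiv1$ for large $\nu$. For each $\nu$ and each probability $Q$, we have $E^Q[f^\nu](e_j/\nu)\to0$ as $j\to+\infty$. Thus $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$ for arbitrary $P^\nu$ and $P$. On the other hand, $f^\nu(e_k/\nu,\mu)\to1$ as $k\to+\infty$ for every probability $\mu$ on $\X$. For $P=\delta_0$ and $x=0$, the left-hand side of \eqref{B} is therefore always $1$, although $E^P[f](0)=0$.
\end{example}

When $P$ is unknown, one needs epi-convergence at every limiting probability. The criterion then involves neither probabilities on $\Xi$ nor subsequences. Call $v:\Xi\to[0,+\infty]$ {\em coercive} if $\{v\le t\psi\}$ is compact for all $t\ge0$. Such a function is lsc.

\begin{theorem}\label{t:all}{\rm(pointwise criterion for all limiting probabilities)}
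Let $\Xi$ be complete and separable and $f>-\infty$. Suppose that {\rm(M)} and one of {\rm(R1)--(R3)} hold. Then $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$ for all $P,P^\nu\in\PP$ with $W(P^\nu,P)\to0$ if and only if the following hold for each $x\in\X$:
\begin{itemize}
\item[{\rm(i)}] inequality \eqref{ptlow} holds for all $\xi\in\Xi$;
\item[{\rm(ii)}] for each $\eps>0$ and each coercive $v$ with $f(\cdot,x)+v\not\equiv+\infty$, there are a constant $M$ and, for all large $\nu$, randomized decisions $\mu^\nu$ on $\ball(x,\eps)$ such that $f^\nu(\cdot,\mu^\nu)\le M\psi$ and
\begin{equation}\label{ptrand}
\limsup_{\nu\in\N,\,\zeta\to\xi}f^\nu(\zeta,\mu^\nu)\le f(\xi,x)+v(\xi)+\eps\quad\text{for all }\xi\in\Xi.
\end{equation}
\end{itemize}
\end{theorem}

If $\Xi$ is compact, then $v\equiv0$ is coercive and is the only case to check. Condition \eqref{ptrand} is then \eqref{ptup} with a randomized decision and a tolerance $\eps$ in both location and value.

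\begin{proof}
{\em Sufficiency.} Let $W(P^\nu,P)\to0$. Condition (M) gives \eqref{ui}, and (i) gives (A). Suppose that $E^P[f](x)<+\infty$, and let $\eps>0$. Finite Borel measures on $\Xi$ are tight, so there are compact sets $K_1\subset K_2\subset\cdots$ such that the function $v(\xi):=\psi(\xi)\sum_k\h\{\xi\notin K_k\}$ has $\E^P[v]\le\eps$. This function is coercive, and $f(\cdot,x)+v$ is finite $P$-a.s. The decisions from (ii) make the left-hand side of \eqref{B} at most $E^P[f](x)+2\eps$. Since $\eps$ can be arbitrarily small, (B) holds and Theorem~\ref{t:suff} applies.

{\em Necessity.} Fix $x$, take $c$ from (M), and let $\ell(\xi)$ be the left-hand side of \eqref{ptlow}. The liminf-condition for Dirac measures converging to $\delta_\xi$ gives $\ell(\xi)\ge f(\xi,x)$, which is (i). The limsup-condition for $P^\nu=P=\delta_\xi$ gives the reverse inequality. Hence $f(\cdot,x)=\ell$ is lsc and bounded below by $-c\psi$.

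Let $\eps$ and $v$ be as in (ii). We may assume that $\eps\le1/c$ and that $\eps$ is small enough for Lemma~\ref{l:real}. Define $\Phi^\nu$ by \eqref{Phi}. The function $h:=f(\cdot,x)+v$ is lsc, satisfies $h\ge v-c\psi$, and is finite at some point $\bar\xi$. By Theorem~\ref{t:char}, condition (U) holds for $P=\delta_{\bar\xi}$ and $\theta^\nu\equiv1$. Together with \eqref{growth} and Lemma~\ref{l:att}, this gives $b>0$ such that $\Phi^\nu(Q)\le b\,\E^Q[\psi]$ for all $Q\in\PP$ and all large $\nu$.

We claim that there are integers $j\ge c$ and $\bar\nu$ such that the envelope $h_j$ satisfies
\begin{equation}\label{claim}
\Phi^\nu(Q)\le\E^Q[h_j]+\eps\quad\text{for all }Q\in\PP\text{ and }\nu\ge\bar\nu.
\end{equation}
If not, there are strictly increasing indices $\nu_j$ and probabilities $Q_j\in\PP$, $j\ge c$, with
\begin{equation}\label{contra}
\E^{Q_j}[h_j]+\eps<\Phi^{\nu_j}(Q_j)\le b\,\E^{Q_j}[\psi].
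\end{equation}
By \eqref{dual}, there is $R_j\in\PP$ such that
\[
\E^{R_j}[h]+jW(R_j,Q_j)\le b\,\E^{Q_j}[\psi]\le b\,\E^{R_j}[\psi]+bW(R_j,Q_j).
\]
Therefore $\E^{R_j}[v]+(j-b)W(R_j,Q_j)\le(b+c)\E^{R_j}[\psi]<+\infty$. Since $\psi$ is bounded on the compact set $\{v\le2(b+c)\psi\}$, there is a constant $b'$ with $(b+c)\psi\le v/2+b'$. It follows that
\[
\tfrac12\E^{R_j}[v]+(j-b)W(R_j,Q_j)\le b'.
\]
Thus $W(R_j,Q_j)\to0$, and $\E^{R_j}[\psi\,\h\{v>t\psi\}]\le2b'/t$ for all $t>0$ and $j>b$. As $v$ is coercive, the probabilities $R_j$ are tight and $\psi$ is uniformly integrable with respect to them. By Prokhorov's theorem, along a subsequence the $R_j$, and hence the $Q_j$, converge in $W$ to some $P\in\PP$.

We pass to the limit in \eqref{contra} along this subsequence. Using $h_j\ge h_i$ for $j\ge i$, we obtain
\[
\E^P[h_i]+\eps\le\liminf_j\Phi^{\nu_j}(Q_j)\le b\,\E^P[\psi]\quad\text{for all }i\ge c.
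\]
By monotone convergence, the same holds with $h$ in place of $h_i$. Since $-c\psi\le f(\cdot,x)\le h$, the number $E^P[f](x)$ is finite and $\liminf_j\Phi^{\nu_j}(Q_j)\ge E^P[f](x)+\eps$. This violates the limsup-condition for the sequence that has $P^{\nu_j}:=Q_j$ along the subsequence and $P^\nu:=P$ elsewhere. The claim is proved.

By \eqref{claim} and Lemma~\ref{l:att}, the function $h_j+\eps$ is attainable by $f^\nu$ on $\ball(x,\eps)$ for all large $\nu$. Lemma~\ref{l:real} with $g^\nu:=h_j+\eps\le h+\eps$ gives (ii).
\end{proof}

\section{Applications}

We give three applications of Theorem~\ref{t:suff} in which \eqref{ptup} can fail. The first relies on randomization. The other two use only the freedom in (B) to stay at a small positive distance from $x$.

\subsection{Mollifiers}

Let $\X=\R^n$, let $\Xi$ be its closed unit ball, and let $g:\R^n\to(-\infty,+\infty]$ be lsc and locally integrable. Mollifications of $g$ are known to epi-converge to $g$ if each $x$ is a limit of continuity points $x^k$ of $g$ with $g(x^k)\to g(x)$ \cite{ENW}. In \cite[Section~4.2]{FKR}, this assumption is avoided by making the mollifier an additional decision variable. The next result gives the exact condition for the unmodified problem.

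\begin{proposition}{\rm(mollifiers)}
The functions $x\mapsto\E^{P^\nu}[g(x+\xi)]$ epi-converge to $g$ for all probabilities $P^\nu$ on $\Xi$ converging weakly to $\delta_0$ if and only if
\begin{equation}\label{ess}
g(x)=\lim_{\eps\downarrow0}\ \essinf_{y\in\ball(x,\eps)}g(y)\quad\text{for all }x\in\R^n,
\end{equation}
where the essential infimum refers to Lebesgue measure. Under \eqref{ess}, the conclusion also holds for $x\mapsto\E^{P^\nu}[g^\nu(x+\xi)]$ if the Borel functions $g^\nu$ converge to $g$ in $L^1_{\rm loc}$ and satisfy the liminf-condition with respect to $g$ at every point.
\end{proposition}

\begin{proof}
Put $f^\nu(\xi,x):=g^\nu(x+\xi)$ and $f(\xi,x):=g(x+\xi)$. The liminf-condition for $g^\nu$ gives (A). By compactness, it also bounds $g^\nu$ from below on each bounded set, uniformly for large $\nu$, which gives \eqref{ui}.

Assume \eqref{ess}, and let $\alpha>g(x)$ and $\eps>0$. The set $\{y\in\ball(x,\eps):g(y)\le\alpha\}$ has positive measure. Let $\mu$ be the uniform distribution on it. Convergence in $L^1_{\rm loc}$ implies that $f^\nu(\cdot,\mu)\to f(\cdot,\mu)$ uniformly on $\Xi$. The limit is continuous, because translation is continuous in $L^1$, and $f(0,\mu)\le\alpha$. Hence (B) holds with $\mu^\nu=\mu$.

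Conversely, let $P^\nu$ be uniform on $\ball(0,1/\nu)$. For $\nu\ge2/\eps$ and $y\in\ball(x,\eps/2)$, we have $\E^{P^\nu}[g(y+\xi)]\ge\essinf_{\ball(x,\eps)}g$. The limsup-condition thus gives ``$\ge$'' in \eqref{ess}, and lower semicontinuity gives ``$\le$''.
\end{proof}

For instance, let $C\subset\R$ be a Cantor set whose nonempty relatively open subsets have positive measure, and let $g(x)=\h\{x\notin C\}$. Then \eqref{ess} holds, while both the condition of \cite{ENW} and \eqref{ptup} fail at every point of $C$.

\subsection{Probability Functions}

Let $G:\Xi\times\X\to\R$ be continuous, and let $G^\nu$ be integrands such that $G^\nu(\zeta,y)\to G(\xi,x)$ as $(\nu,\zeta,y)\to(+\infty,\xi,x)$, for all $\xi$ and $x$. Chance constraints lead to the functions
\[
p^\nu(x):=P^\nu\{G^\nu(\xi,x)>0\},\qquad p(x):=P\{G(\xi,x)>0\},\qquad\bar p(x):=P\{G(\xi,x)\ge0\}.
\]

\begin{proposition}{\rm(probability functions)}
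If
\begin{equation}\label{prob}
\liminf_{y\to x}\bar p(y)\le p(x)\quad\text{for all }x\in\X,
\end{equation}
then $p^\nu$ epi-converges to $p$ for all $P^\nu$ converging weakly to $P$. The converse holds if $\Xi=\R^m$, $G^\nu=G$, and $\nabla_\xi G$ exists, is continuous on $\Xi\times\X$, and does not vanish on $\{G=0\}$.
\end{proposition}

\begin{proof}
Put $f^\nu:=\h\{G^\nu>0\}$ and $f:=\h\{G>0\}$. These integrands are bounded and satisfy \eqref{ptlow} everywhere. For a fixed $y$, the upper limit of $f^\nu(\zeta,y)$ at $\xi$ is at most $\h\{G(\xi,y)\ge0\}$. Given $\eps>0$ and $\alpha>p(x)$, condition \eqref{prob} provides $y\in\ball(x,\eps)$ with $\bar p(y)\le\alpha$. Thus (B) holds with $\mu^\nu=\delta_y$.

For the converse, fix $x$, put $a(\xi):=\nabla_\xi G(\xi,x)$, and let $P^\nu$ be the law of $\xi+a(\xi)/\nu$ under $P$. Then $P^\nu\to P$ weakly, so there is a recovery sequence $x^\nu\to x$. Each $\xi$ lies in only finitely many of the sets
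\[
D^\nu:=\big\{\xi:G(\xi,x^\nu)\ge0\ge G(\xi+a(\xi)/\nu,x^\nu)\big\}.
\]
If $G(\xi,x)\ne0$, this follows from continuity. Otherwise it follows from the mean value theorem, which gives $\nu\,[G(\xi+a(\xi)/\nu,x^\nu)-G(\xi,x^\nu)]\to\|a(\xi)\|^2>0$. Hence $P(D^\nu)\to0$, and the inequality $\bar p(x^\nu)\le p^\nu(x^\nu)+P(D^\nu)$ yields \eqref{prob}.
\end{proof}

In the setting of the converse, \eqref{ptup} forces $P\{G(\xi,x)=0\}=0$, whereas \eqref{prob} does not. For example, suppose that $\X$ is a convex subset of a normed space, $G(\xi,\cdot)$ is convex, and $G(\xi,\hat x)<0$ almost surely for some $\hat x$. Then $\bar p((1-t)x+t\hat x)\le p(x)$ for $t\in(0,1)$, so \eqref{prob} holds even if $P$ is discrete.

\subsection{Sieved Maximum Likelihood}

Let $\Xi\subset\R^d$ be compact with positive Lebesgue measure, and let $\X$ be the set of usc probability densities $x:\Xi\to[0,+\infty)$. We equip $\X$ with the hypo-distance \cite{RW}, under which $x^k\to x$ means that $-x^k$ epi-converges to $-x$. Given sieves $X^\nu\subset\X$, put $f(\xi,x):=-\log x(\xi)$, and let $f^\nu(\xi,x)$ equal $f(\xi,x)$ for $x\in X^\nu$ and $+\infty$ otherwise. In \cite[Section~4.1]{FKR}, such likelihoods are handled by making the probability a decision variable, and the assumptions are verified for equi-usc classes. Neither device is needed for the following sieves.

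\begin{proposition}{\rm(sieved likelihoods)}
Suppose that each positive continuous density is the uniform limit of a sequence $x^\nu\in X^\nu$. Then $E^{P^\nu}[f^\nu]$ epi-converges to $E^P[f]$ whenever $P^\nu$ converges weakly to $P$.
\end{proposition}

\begin{proof}
If $y^k\to x$ and $\zeta^k\to\xi$, then $\limsup y^k(\zeta^k)\le x(\xi)$. This gives \eqref{ptlow}. Since $\Xi$ is compact, it also shows that the densities near $x$ are uniformly bounded, which gives \eqref{ui}.

Let $\eps>0$ and $\alpha>E^P[f](x)$. Choose positive continuous functions $z_j\downarrow x$. Their Lebesgue integrals $s_j$ decrease to $1$. The densities $y_j:=z_j/s_j$ converge pointwise to $x$ and satisfy $y_j\le z_i$ for $j\ge i$, so $y_j\to x$ in $\X$. Moreover, $E^P[f](y_j)\le E^P[f](x)+\log s_j$. Fix $j$ with $d_\X(y_j,x)<\eps$ and $E^P[f](y_j)\le\alpha$, and take $x^\nu\in X^\nu$ converging uniformly to $y_j$. Then $x^\nu\in\ball(x,\eps)$ for large $\nu$, and $f^\nu(\cdot,x^\nu)$ converges uniformly to the continuous function $f(\cdot,y_j)$. Thus (B) holds with $\mu^\nu=\delta_{x^\nu}$.
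\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:real}}

Take $c$ from (M), chosen as in (R3) if that setting applies. Let $\eps\le1/c$ and $B:=\ball(x,\eps)$. Under (R1), let $\eps$ also be small enough for $B$ to be compact. The functions $g^\nu$ have a common Lipschitz constant and are bounded at $\xi_0$, so $g^\nu\le M\psi$ for some $M\ge c$. Moreover, $g^\nu(\zeta)\to g(\xi)$ as $\nu\to+\infty$ in $N$ and $\zeta\to\xi$. Fix $\nu\in N$ with $\nu\ge c$.

Under (R1) and (R2), it suffices to find $\mu^\nu$ with $f^\nu(\cdot,\mu^\nu)\le g^\nu$ on $\Xi$. Let $S\subset\Xi$ be finite and nonempty, and let $\eta>0$. Attainability, applied to the uniform distribution on $S$, gives a finitely supported probability $\mu$ on $B$ with
\begin{equation}\label{finite}
f^\nu(\xi,\mu)\le g^\nu(\xi)+\eta\quad\text{for all }\xi\in S.
\end{equation}

Assume (R1). The probabilities on $B$ form a compact set under weak convergence. The map $\mu\mapsto f^\nu(\xi,\mu)$ is lsc on this set, because $f^\nu(\xi,\cdot)$ is lsc and bounded below on $B$. The probabilities satisfying \eqref{finite} therefore form a nonempty closed set. As $(S,\eta)$ varies, these sets have the finite intersection property, and we take $\mu^\nu$ in their intersection.

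Assume (R2). The set $B$ is closed, bounded, and convex, hence weakly compact. The set of $y\in B$ with $f^\nu(\cdot,y)\le g^\nu+\eta$ on $S$ is closed and convex, hence weakly closed. By convexity, it contains the barycenter of the measure in \eqref{finite}. These sets again have the finite intersection property, and we let $\mu^\nu$ be the Dirac measure at a common point.

Assume (R3). Since $\Xi$ is separable and locally compact, there are nonempty compact sets $K^1\subset K^2\subset\cdots$ whose interiors cover $\Xi$. Let $Y$ be the set of $y\in B$ with $f^\nu(\cdot,y)\not\equiv+\infty$. It is nonempty by attainability. Consider
\[
L(Q,\mu):=\E^Q\big[f^\nu(\xi,\mu)-g^\nu(\xi)\big],
\]
where $Q$ ranges over the weakly compact set of probabilities on $K^\nu$, and $\mu$ ranges over the finitely supported probabilities on $Y$. This function is real-valued, affine in each argument, and usc in $Q$. By Lemma~\ref{l:att}, $\inf_\mu L(Q,\mu)\le0$ for each $Q$. Proposition~\ref{p:fan} gives $\mu^\nu$ with $L(Q,\mu^\nu)\le1/\nu$ for all $Q$. Hence $f^\nu(\cdot,\mu^\nu)\le g^\nu+1/\nu$ on $K^\nu$, and $f^\nu(\cdot,\mu^\nu)\le c\psi$ on $\Xi$. Each $\xi$ has a neighborhood contained in $K^\nu$ for all large $\nu$, so the conclusion follows. \qed

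\begin{thebibliography}{99}
\small

\bibitem{AW} Z.~Artstein and R.~J-B Wets. Stability results for stochastic programs and sensors, allowing for discontinuous objective functions. {\em SIAM J. Optim.}, 4:537--550, 1994.

\bibitem{Attouch} H.~Attouch. {\em Variational Convergence for Functions and Operators}. Pitman, 1984.

\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. {\em Math. Oper. Res.}, 44:565--600, 2019.

\bibitem{DKW} E.~Delage, D.~Kuhn, and W.~Wiesemann. ``Dice''-sion-making under uncertainty: When can a random decision reduce risk? {\em Management Sci.}, 65:3282--3301, 2019.

\bibitem{DW} J.~Dupa\v{c}ov\'a and R.~J-B Wets. Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems. {\em Ann. Statist.}, 16:1517--1549, 1988.

\bibitem{ENW} Y.~M. Ermoliev, V.~I. Norkin, and R.~J-B Wets. The minimization of semicontinuous functions: mollifier subgradients. {\em SIAM J. Control Optim.}, 33:149--167, 1995.

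\bibitem{Fan} K.~Fan. Minimax theorems. {\em Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{FKL} E.~A. Feinberg, P.~O. Kasyanov, and Y.~Liang. Fatou's lemma for weakly converging measures under the uniform integrability condition. {\em Theory Probab. Appl.}, 64:615--630, 2020.

\bibitem{FKR} E.~A. Feinberg, P.~O. Kasyanov, and J.~O. Royset. Epi-convergence of expectation functions under varying measures and integrands. {\em J. Convex Anal.}, 30:917--936, 2023. Numbering follows arXiv:2208.03805.

\bibitem{GK} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. {\em Math. Oper. Res.}, 48:603--655, 2023.

\bibitem{KR} D.~S.~T. Keehan and J.~O. Royset. Epi-consistent approximation of stochastic dynamic programs. arXiv:2501.19028, 2025.

\bibitem{Le} T.~Le. Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035, 2026.

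\bibitem{LW} R.~Lucchetti and R.~J-B Wets. Convergence of minima of integral functionals, with applications to optimal control and stochastic optimization. {\em Statist. Decisions}, 11:69--84, 1993.

\bibitem{Meunier} L.~Meunier, M.~Scetbon, R.~Pinot, J.~Atif, and Y.~Chevaleyre. Mixed Nash equilibria in the adversarial examples game. arXiv:2102.06905, 2021.

\bibitem{VaAn} R.~T. Rockafellar and R.~J-B Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{RW} J.~O. Royset and R.~J-B Wets. Variational analysis of constrained M-estimators. {\em Ann. Statist.}, 48:2759--2790, 2020.

\bibitem{TR} L.~Tian and J.~O. Royset. Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications. arXiv:2507.15801, 2025.

\bibitem{Topsoe} F.~Tops{\o}e. Preservation of weak convergence under mappings. {\em Ann. Math. Statist.}, 38:1661--1665, 1967.

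\bibitem{Villani} C.~Villani. {\em Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
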